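# Learning Single-Index Models with Non-Monotone Links under Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-index model $\mathbb E[Y\mid X]=u(\langle w,X\rangle+t)$ with no assumption on the distribution of $X$. For monotone Lipschitz links, Isotron (Kalai and Sastry, 2009) learns this model in polynomial time. For non-monotone links such as GELU and SiLU, known guarantees either restrict the marginal or take time exponential in a power of the norm of $w$. We show that monotonicity can be replaced by a bound $r$ on the number of times the link crosses any level. If the label noise has constant variance, every such bounded link is learnable in time $d^{O(r)}\mathrm{poly}(1/\varepsilon)$, even when it is unknown and discontinuous and there is no norm bound. If only the conditional mean of the label is specified, Lipschitz links with norm bound $B$ are learnable in time $(dB/\varepsilon)^{O(r)}$. Assuming that Learning with Errors is hard, we also determine when the dependence on $B$ can be removed. For links whose tails converge at a polynomial rate, this is possible exactly when each limit $u(\pm\infty)$ equals $\inf u$ or $\sup u$. In particular, every efficient learner for one GELU neuron needs $B^{\Omega(1)}$ samples. As an application, we learn one-hidden-layer ReLU networks of constant width in quasi-polynomial time, under any marginal and constant-variance noise.

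## 1 Introduction

Few models with noisy labels can be learned efficiently under every input distribution. The single neuron is one of them, provided that its activation is monotone. Kalai [21], Kalai and Sastry [22], and Kakade et al. [20] learn any monotone Lipschitz single-index model in time polynomial in the norm of the weights, without knowing the link. Many links in current use are not monotone, including GELU, SiLU, and the unimodal links of shape-constrained regression. For these, efficient algorithms assume a Gaussian or otherwise well-behaved marginal [8, 14, 31]. Some condition on the link is unavoidable, since periodic links are hard even for Gaussian inputs [28].

In our setting, the learner receives i.i.d. pairs $(X,Y)$, where $X\in\mathbb R^d$ has an arbitrary law and
$$\mathbb E[Y\mid X]=f(X),\qquad f(x)=u(\langle w,x\rangle+t).$$
The link $u:\mathbb R\to[-1,1]$ and the parameters $w,t$ are unknown. The goal is a predictor $h$ with $\mathbb E(h(X)-f(X))^2\le\varepsilon$. We measure the complexity of $u$ by its *crossing number* $r$, the largest number of sign changes of $u-\theta$ over all levels $\theta$. Monotone links have $r=1$, while GELU and all unimodal links have $r\le2$.

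The crossing number suggests a way to make progress. On a region where the current prediction is a constant $\theta$, some polynomial $P$ of degree at most $r$ has the same sign as $f-\theta$. Thus $P$ is correlated with the residual, even if it approximates $f$ poorly. The difficulty is that the correlation may be too small to detect. Almost all of $\mathbb E|P|$ can come from points far out in a tail of the link. If the link is flat there at height $\theta$, those points add noise to the statistic and carry no signal. A monotone link has no such tail at an intermediate height, but GELU does.

*Which links can be learned efficiently under every marginal, and when must the cost depend on the norm of the weights?*

We show that a finite crossing number is enough for efficient learning, and that flat tails at intermediate heights account for the dependence on the norm. When only the conditional mean is specified, such a tail can hide an instance of Learning with Errors (LWE). When the noise has constant variance, the obstruction disappears. The second moment of the label then lets us test many levels, and a dimension count shows that flat regions cannot hide the signal at all of them.

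### 1.1 Our Results

All of our upper bounds use Algorithm 1. It is run on a label vector $Z\in\mathbb R^2$, which is $(Y,Y^2)$ under constant variance and $(Y,0)$ when only the mean is specified.

> **Algorithm 1: Calibration Against Polynomials**
>
> **Input:** examples $(X,Z)$, a degree $R$, and tolerances $\kappa,\tau$.
>
> 1. Set $D=\binom{d+R}{R}$, $\gamma=\tau\kappa/(96D^2)$, and $h\equiv(0,0)$. The values of $h$ are kept on a grid in $[-3,3]^2$ of spacing $\Delta=1/\lceil26/\gamma^2\rceil$.
> 2. For each heavy level set $A$ of $h$, compute a weight function $\rho$ and polynomials $P_a$ from unlabeled examples in $A$ (Lemma B.2).
> 3. Estimate every correlation $\mathbb E[(Z_i-h_i)\rho P_a\mid A]$ to within $\gamma$.
> 4. If all estimates have magnitude below $2\gamma$, return $h_1$.
> 5. Otherwise, pick an estimate of magnitude at least $2\gamma$. On its set $A$, add $\pm\gamma\rho P_a$ to $h_i$, with the sign of the estimate. Clip, round to the grid, and go to step 2.

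The first result covers the classical regression model and needs no smoothness.

**Theorem 1.1** (Informal: constant variance). *If the noise has constant variance, every single-index model with crossing number $r$ is learnable under every marginal in time $d^{O(r)}\mathrm{poly}(1/\varepsilon)$.*

The second result is in the noise model of Isotron, which specifies only the conditional mean and so includes binary labels.

**Theorem 1.2** (Informal: conditional mean only). *If the link is $1$-Lipschitz with crossing number $r$, and $|\langle w,X\rangle+t|\le B$, then the model is learnable under every marginal in time $(dB/\varepsilon)^{O(r)}$.*

In both theorems, an exponent of $o(r)$ would give a $d^{o(r)}$ algorithm for $r$-sparse parity with noise. The third result classifies the links for which the dependence on $B$ is necessary.

**Theorem 1.3** (Informal: a dichotomy). *Fix a Lipschitz link with finite crossing number and polynomially converging tails, and specify only the conditional mean. If each limit $u(\pm\infty)$ is $\inf u$ or $\sup u$, then $\mathrm{poly}(d/\varepsilon)$ samples and time suffice for every $B$. Otherwise, assuming LWE, every efficient learner needs $B^{\Omega(1)}$ samples.*

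**Application to neural networks.** The proof of Theorem 1.1 also applies to any function that is close to a rational function of low degree.

**Theorem 1.4** (Informal: ReLU networks). *Under constant-variance noise and any marginal, a one-hidden-layer network with $k$ ReLUs and weight bound $B$ is learnable in time $d^{O(k\log^2(B/\varepsilon))}$.*

Earlier distribution-free algorithms for noisy labels take time exponential in a power of $1/\varepsilon$, even for $k=2$ [17, 18].

## 2 Technical Preliminaries

**Notation.** We assume $d\ge2$ and $r,B\ge1$. We write $\mu$ for the law of $X$, $\mu_A$ for its conditional law on $A$, and $\mathrm{TV}$ for total variation distance. The space $\mathcal P_R$ of polynomials of degree at most $R$ on $\mathbb R^d$ has dimension $D=\binom{d+R}{R}\le(d+1)^R$. We call $\langle w,X\rangle+t$ the *index*.

**Learning and running time.** An algorithm *learns $f$ at cost $N$* if it draws $N\cdot\mathrm{polylog}(1/\delta)$ examples and, with probability at least $1-\delta$, outputs $h$ with $\mathbb E(h-f)^2\le\varepsilon$. Examples are given as rational numbers. The algorithm and the evaluation of $h$ must run in time polynomial in the number of examples and their bit length. The number of examples may not depend on the bit length.

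### 2.1 Noise and Link Families

**Mean model.** The label lies in $[-1,1]$ and $\mathbb E[Y\mid X]=f(X)$. We set $Z=(Y,0)$.

**Constant-variance model.** Here $Y=f(X)+\xi$, where $\mathbb E[\xi\mid X]=0$, $\mathbb E[\xi^4\mid X]\le3$, and $\mathbb E[\xi^2\mid X]=\sigma^2$ for an unknown constant $\sigma$. This includes standard Gaussian noise. We set $Z=(Y,Y^2)$.

**Two-label model.** Each example has two conditionally independent labels $Y,Y'\in[-1,1]$ with mean $f(X)$. We set $Z=(Y,YY')$.

In each model, $F(x)=\mathbb E[Z\mid X=x]$ lies in $[-3,3]^2$, $F_1=f$, and $\mathbb E[Z_i^2\mid X]\le32$. In the last two, $F_2-f^2$ is constant.

**Definition 2.1** (Crossing number). A link $u$ has crossing number at most $r$ if there is no level $\theta$ with points $z_0<\dots<z_{r+1}$ at which the values $u(z_i)-\theta$ are nonzero and alternate in sign.

**Lemma 2.2** (Sign polynomials). *Let $u$ have crossing number at most $r$, and let $I$ be an interval. For every $\theta$ there is a polynomial $p_\theta(z)=\pm\prod_{i=1}^j(z-t_i)$, with $j\le r$ and all $t_i\in I$, such that $(u-\theta)p_\theta\ge0$ on $I$. If $u$ is continuous, then $u(t_i)=\theta$ for every $i$.*

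The proof is in Appendix C.1.

**Definition 2.3** (Tame links). A link is *tame* if it is Lipschitz, has finite crossing number, and has limits satisfying $|u(\pm z)-u(\pm\infty)|\le C_uz^{-c_u}$ for all $z>0$, where $C_u,c_u>0$. It has *extreme tails* if both limits belong to $\{\inf u,\sup u\}$.

Unbounded activations are clipped to $[-1,1]$, which does not change the model when $|f|\le1$. The sigmoid, ReLU, absolute value, and Gaussian bump are tame with extreme tails. GELU, SiLU, and $z/(1+z^2)$ are tame without extreme tails.

## 3 Overview of Techniques

**Calibrating without a scale.** Algorithm 1 is a multicalibration loop in the style of [19, 21]. Such a loop usually makes the residual nearly uncorrelated with a family of bounded tests. Our polynomials have arbitrary coefficients and heavy tails, so we need error small relative to $\mathbb E|P|$. Down-weighting a small fraction of each level set achieves this.

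**Proposition 3.1** (Scale-free calibration). *For $\kappa,\tau\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(D,1/\kappa,1/\tau,\log(1/\delta))$ examples and runs in polynomial time. With probability at least $1-\delta$, the following holds for all level sets $A$ of the final $h$, except for some of total mass at most $\kappa$. There is a distribution $\nu_A\ll\mu_A$ with $\mathrm{TV}(\nu_A,\mu_A)\le\kappa$ such that*
$$\big|\mathbb E_{\nu_A}[(F_i-h_i)P]\big|\le\tau\,\mathbb E_{\nu_A}|P|<\infty\qquad\text{for all }P\in\mathcal P_R,\ i\in\{1,2\}.$$

Call these level sets *good*. Taking $P=1$ shows that $h_i$ is within $\tau$ of $\mathbb E_{\nu_A}F_i$ on a good set. Therefore
$$|\operatorname{Cov}_{\nu_A}(F_i,P)|\le2\tau\,\mathbb E_{\nu_A}|P|.\tag{1}$$
Since $(h_1-f)^2\le16$, we also have
$$\mathbb E(h_1-f)^2\le\max_{A\text{ good}}\operatorname{Var}_{\nu_A}(f)+\tau^2+32\kappa.\tag{2}$$
It remains to show that (1) forces $f$ to have small variance, whatever the distribution $\nu_A$ is.

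**Using the second moment.** We start with the models in which $F_2$ gives access to $f^2$.

**Theorem 3.2** (Learning under constant variance). *Let $u:\mathbb R\to[-1,1]$ have crossing number at most $r$. In the constant-variance and two-label models, Algorithm 1 learns $f$ at cost $d^{O(r)}\mathrm{poly}(1/\varepsilon)$ under every marginal. It needs to know only $r$.*

*Proof sketch.* Let $f$ have mean $\theta$ and variance $V$ under $\nu_A$. For every $s>0$, the quadratic $(f-\theta+V/s)(f-\theta-s)$ has mean zero. By (1), it is nearly uncorrelated with every polynomial. It also has the same sign as a polynomial $P_s$ of degree at most $2r$ in the index. If $V$ is large, most of $\mathbb E|P_s|$ must therefore come from points where $f$ is near $\theta+s$ or $\theta-V/s$. For well-separated values of $s$, these sets are disjoint, which makes the $P_s$ linearly independent. They lie in a space of dimension $2r+1$, so $2r+2$ values of $s$ give a contradiction. The full proof is in Appendix C.2. ∎

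**Using only the mean.** In the mean model we can test only the level $\theta$, so the region where $u\approx\theta$ matters. For an interval $I$, define the *width*
$$W_I(\alpha)=\sup_{\inf u+2\alpha\,\le\,\theta\,\le\,\sup u-2\alpha}\operatorname{diam}\{z\in I:|u(z)-\theta|<\alpha\}.$$

**Theorem 3.3** (Learning in the mean model). *Let $u$ be $1$-Lipschitz with crossing number at most $r$, and let the index lie in $I$ almost surely. Given $r$ and a bound $W\ge\max\{1,W_I(\varepsilon/16)\}$, Algorithm 1 learns $f$ at cost $(dW/\varepsilon)^{O(r)}$ under every marginal.*

The proof is in Appendix C.3. Other Lipschitz constants are handled by rescaling the index. Theorem 1.2 is the case $I=[-B,B]$ and $W=2B$.

**Flat tails.** If a limit of $u$ is not extreme, then $W_{\mathbb R}(\alpha)$ is infinite for small $\alpha$. We show that this reflects a real barrier, under the following assumption. It follows from standard LWE with polynomial modulus [26] by the binary-secret reduction of [4].

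**Assumption 3.4** (LWE). For every constant $C$, there are a modulus $q\le\mathrm{poly}(n)$ and a distribution of integer errors with $|e|+n\le q/n^C$ for which the following holds. Let $s'\in\{0,1\}^{n-1}$ be a uniform secret. Polynomial-size circuits cannot distinguish, with constant advantage, polynomially many samples $(a,\,e-\langle a,s'\rangle\bmod q)$, where $a$ is uniform in $\mathbb Z_q^{n-1}$, from uniform samples.

**Theorem 3.5** (Hardness of flat tails). *Let $u$ be a tame link without extreme tails. Consider the mean model with $\|X\|_2\le1$ and $\|w\|_2+|t|\le B$. Under Assumption 3.4, there is $c=c(u)>0$ such that no algorithm running in time $\mathrm{poly}(d,B,1/\varepsilon)$ learns $f$ with probability $2/3$ from $\mathrm{poly}(d/\varepsilon)\cdot B^c$ examples. This holds even if $u$ is known.*

*Proof sketch.* LWE samples lie near parallel hyperplanes with a secret normal. We shift each sample by a tiny known offset, and label it by applying the link to a rescaling of the offset. The average label is chosen to equal the tail value. We then multiply the sample by a random factor close to $1$. This preserves the offset near the hyperplane through the origin and erases it near the others. The result is statistically close to a single-index model on quadratic features, in which the other hyperplanes are sent to the flat tail. On uniform samples, the labels are independent of the features. The full proof is in Appendix D. ∎

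**Corollary 3.6** (Dichotomy). *Under Assumption 3.4, a tame link is learnable in the mean model at cost $\mathrm{poly}(d/\varepsilon)$, for all marginals and all weights, if and only if it has extreme tails.*

*Proof.* Suppose that the tails are extreme. For $|z|>(C_u/\alpha)^{1/c_u}$, the value $u(z)$ is within $\alpha$ of $\inf u$ or $\sup u$. Hence $W_{\mathbb R}(\alpha)\le2(C_u/\alpha)^{1/c_u}$, and Theorem 3.3 applies. The converse is Theorem 3.5. ∎

**Remark 3.7** (The exponent). Let $X$ be uniform on $\{0,1\}^d$, and let $Y\in\{\pm1\}$ be the parity of $r$ coordinates, flipped with probability $1/4$. This is a single-index model whose link interpolates $(-1)^z/2$ linearly on $\{0,\dots,r\}$ and is constant beyond. The link has crossing number $r$ and extreme tails, and the noise has constant variance. Statistical query algorithms for this problem have complexity $\binom dr^{\Omega(1)}$ [3], and the best known algorithms take time $d^{\Theta(r)}$ [30].

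## 4 Applications to Neural Networks

**The cost of polynomial approximation.** The standard distribution-free approach to a network replaces each ReLU by a polynomial [17, 18]. Error $\eta$ requires degree of order $1/\eta$, and the running time is exponential in the degree. Rational functions do much better. Newman [25] showed that for every $n\ge5$, some ratio of polynomials of degree at most $n+1$, with positive denominator, is within $3e^{-\sqrt n}$ of $|z|$ on $[-1,1]$. However, least squares over rational functions is not a convex problem.

**Rational approximation suffices.** For $g=p/q$, the sign of $(g-\alpha)(g-\beta)$ is that of $(p-\alpha q)(p-\beta q)$. All of these polynomials lie in the span of $p^2$, $pq$, and $q^2$. The dimension count behind Theorem 3.2 therefore needs only four pairs of levels, and it tolerates approximation error.

**Theorem 4.1** (Rational approximation). *Let $|f|\le1$. Suppose that $p,q\in\mathcal P_R$ satisfy $q>0$ and $|f-p/q|\le\sqrt\varepsilon/450$ almost surely. In the constant-variance and two-label models, $f$ is learnable at cost $d^{O(R)}\mathrm{poly}(1/\varepsilon)$.*

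The proof is in Appendix C.2.

**Corollary 4.2** (ReLU networks). *Let $f=\sum_{i=1}^k\pm\mathrm{ReLU}(\ell_i)$, where the $\ell_i$ are affine, and suppose that $|\ell_i(X)|\le B$ and $|f(X)|\le1$ almost surely. In the constant-variance and two-label models, $f$ is learnable at cost $d^{O(k\log^2(2kB/\varepsilon))}$ under every marginal.*

*Proof.* Write $\mathrm{ReLU}(z)=(z+|z|)/2$, and apply Newman's theorem to each $\ell_i/B$. The total error is at most $2kBe^{-\sqrt n}$, which is below $\sqrt\varepsilon/450$ for some $n=O(\log^2(2kB/\varepsilon))$. Over a common denominator, the sum has degree $O(kn)$. Apply Theorem 4.1. ∎

| Target | Noise model | Polynomial approximation [17, 18, 27] | This paper |
|---|---|---|---|
| GELU or SiLU neuron | mean | exponential in a power of $B$ | $\mathrm{poly}(d,B,1/\varepsilon)$ |
| GELU or SiLU neuron | constant variance | exponential in a power of $B$ | $\mathrm{poly}(d,1/\varepsilon)$ |
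| Unknown link with $r$ crossings | constant variance | requires smoothness | $d^{O(r)}\mathrm{poly}(1/\varepsilon)$ |
| Sum of $k$ ReLUs | constant variance | exponential in a power of $B/\varepsilon$ | $d^{O(k\log^2(2kB/\varepsilon))}$ |

*Table 1: Guarantees under arbitrary marginals. Polynomial regression also tolerates adversarial labels, which our algorithm does not.*

## 5 Limitations and Open Questions

Our predictor is improper, and we have not optimized the polynomials in its cost. Under Gaussian inputs, the sample complexity of efficient learning is understood link by link [8]. We show only that an exponent of order $r$ is needed for the worst link with $r$ crossings. The best exponent for a given link under arbitrary marginals is open.

The dichotomy covers tame links. It does not classify discontinuous links, or tails that converge more slowly than any polynomial, in the mean model. The hardness result uses an accuracy that is inverse polynomial in $d$. Finally, we do not know whether Corollary 4.2 holds in the mean model, or whether its cost can be made polynomial for fixed $k$.

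## A Related Work

**Single-index models.** The closest algorithms are those for monotone links [20, 21, 22] and their extension to semi-random noise [6]. A feature expansion extends them to links that are monotone functions of a fixed polynomial, such as $|z|$. It does not cover GELU or a general unimodal link. Wu [31] analyzes gradient methods for non-monotone activations under distributional assumptions. See [8, 14] for Gaussian inputs and [10] for log-concave inputs.

**Calibration and reweighting.** Our outer loop follows Kalai's boosting for regression [21] and multicalibration [19]. The principle that multicalibration and a weak learning condition together give an accurate predictor is developed in [16]. Outlier removal [2, 15] and Forster transforms [13] have been used to remove margin assumptions for noisy halfspaces. Lemma B.1 is an algorithmic form of the leverage-score reweighting of Cohen et al. [7]. We prove it in order to handle rank deficiency and bit complexity. Our main additions on the algorithmic side are the weak learning statements in Lemmas C.1 and C.2.

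**Rational functions.** Clearing the denominators of rational approximations is a standard tool for Boolean threshold functions [1, 23]. Telgarsky [29] studies rational approximation of ReLU networks.

**Lower bounds.** Our construction uses the parallel hyperplanes of [5]. Hiding a small shift in the central hyperplanes, and blurring the outer ones, are ideas from hardness proofs for Massart noise [9, 11, 24]. Earlier lower bounds for single neurons use corrupted labels [12] or periodic links [28]. Theorem 3.5 concerns a well-specified model whose link may have a single turning point.

## B Calibration Against Polynomials

### B.1 Reweighting

**Lemma B.1** (Bounded leverage). *Given $v_1,\dots,v_n\in\mathbb Z^D$ and $\kappa\in(0,1)$, set $a=D/(\kappa n)$. In polynomial time, we can find a subspace $E$ and weights $\omega_i\in(0,1]$ such that $S=\sum_{v_i\in E}\omega_iv_iv_i^\top$ has range $E$ and:*

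1. *$\omega_iv_i^\top S^+v_i\le4a$ whenever $v_i\in E$;*
2. *at least $(1-\kappa)n$ indices have $v_i\in E$ and $\omega_i=1$.*

*Proof.* Let $H=1+\sum_i\|v_i\|^2$ and $\zeta=H^{-D}/2$, and put
$$T=\zeta^{D+1}I+\sum_i\omega_iv_iv_i^\top.$$
Start with all weights equal to $1$. While some score $\omega_iv_i^\top T^{-1}v_i$ exceeds $2a$, halve $\omega_i$. A score is at most $\omega_iH\zeta^{-D-1}$, so the process stops after polynomially many steps.

The matrix $T$ only decreases. Hence every index that was ever halved has final score greater than $a$. The scores sum to at most $D$, so at most $D/a=\kappa n$ indices were halved.

For $0\le j\le D+1$, let $E_j$ be the span of $\{v_i:\omega_i\ge\zeta^j\}$. These spaces are nested, so $E_j=E_{j+1}$ for some $j\le D$. Take $E=E_j$. Item 2 follows.

The nonzero eigenvalues of $\sum_{\omega_i\ge\zeta^j}v_iv_i^\top$ are at most $H$, and their product is a positive integer. Thus $S\succeq\zeta^jH^{1-D}I$ on $E$. Vectors outside $E$ have weight below $\zeta^{j+1}$, so
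$$\|T-S\|\le\zeta^{D+1}+H\zeta^{j+1}\le\zeta^jH^{1-D}.$$
Hence $y^\top Ty\le2y^\top Sy$ for $y\in E$. For $v\in E$, this gives
$$v^\top S^+v=\max_{0\ne y\in E}\frac{\langle y,v\rangle^2}{y^\top Sy}\le2v^\top T^{-1}v,$$
which proves item 1. ∎

**Lemma B.2** (Bounded tests). *From $O(D^2(D^2+\log(1/\delta))/\kappa^2)$ samples of any distribution $\mu$, we can compute in polynomial time a function $\rho:\mathbb R^d\to[0,1]$ and at most $D$ polynomials $P_a\in\mathcal P_R$ with $|\rho P_a|\le1$. With probability at least $1-\delta$:*

1. *$\mu(\rho<1)\le\kappa$;*
2. *every $P\in\mathcal P_R$ satisfies $\rho P=\sum_ac_a\rho P_a$ with $\sum_a|c_a|\le(32D^2/\kappa)\,\mathbb E_\mu[\rho|P|]$.*

*Proof.* Let $\Phi(x)\in\mathbb R^D$ be the vector of monomials, multiplied by a constant that makes it integral on the sample. Apply Lemma B.1 to the vectors $\Phi(x_i)$ with parameter $\kappa/2$, so that $a=2D/(\kappa n)$. Define
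$$Q(x)=\frac{\Phi(x)^\top S^+\Phi(x)}{4a},\qquad\rho(x)=\frac{\mathbf 1\{\Phi(x)\in E\}}{\max\{1,\sqrt{Q(x)}\}}.$$
For $P=\langle y,\Phi\rangle$, let $\|P\|_S^2=4a\,y^\top Sy$. By Cauchy–Schwarz, $\rho|P|\le\|P\|_S$ everywhere.

Item 1 of Lemma B.1 gives $\rho(x_i)^2\ge\omega_i$ whenever $\Phi(x_i)\in E$. Thus $\rho=1$ on at least a $1-\kappa/2$ fraction of the sample, and
$$\frac1n\sum_i\rho(x_i)^2P(x_i)^2\ge\frac{y^\top Sy}{n}=\frac{\kappa}{8D}\|P\|_S^2.$$

The sets $\{\rho<1\}$ and $\{\rho^2P^2>s\}$ are Boolean combinations of at most three quadratic threshold sets in $\Phi$. Over all $E$, $S$, $P$, and $s$, they form a class of VC dimension $O(D^2)$. With probability $1-\delta$, their empirical and true masses differ by at most $\kappa/(16D)$. This proves item 1. Normalizing $\|P\|_S=1$ and integrating over $s\in[0,1]$ gives
$$\mathbb E[\rho|P|]\ge\mathbb E[\rho^2P^2]\ge\frac{\kappa}{16D}.$$

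Let the $P_a$ be an orthogonal basis of $\{\langle y,\Phi\rangle:y\in E\}$ for $\|\cdot\|_S$, with norms in $[1/2,1]$. Projecting $y$ onto $E$ changes neither $\rho P$ nor $\|P\|_S$. The coefficients of the projection satisfy $\sum_a|c_a|\le2\sqrt D\|P\|_S$, and item 2 follows. ∎

### B.2 Proof of Proposition 3.1

Let $M=(6/\Delta+1)^2$ be the number of grid points. Each round uses fresh examples. It estimates the mass of every level set to within $\kappa/(3M)$, and calls a set *heavy* if the estimate is at least $2\kappa/(3M)$. Heavy sets have mass at least $\kappa/(3M)$, so rejection sampling from them is efficient. The other sets have total mass at most $\kappa$.

The variables $(Z_i-h_i)\rho P_a$ have bounded second moments, so their means can be estimated by median-of-means. We condition on the success of all estimates and of all calls to Lemma B.2.

*Number of rounds.* Consider the potential $\mathbb E\|F-h\|^2$, which is initially at most $18$. When step 5 is executed, the true correlation has the sign of its estimate and has magnitude at least $\gamma$. Since $|\rho P_a|\le1$, the update decreases $\mathbb E[(F_i-h_i)^2\mid A]$ by at least $2\gamma^2-\gamma^2$. Clipping does not increase this quantity. Rounding to within $\Delta$ increases it by at most $13\Delta\le\gamma^2/2$.

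Each round therefore decreases the potential by at least $\kappa\gamma^2/(6M)$. The number of rounds is polynomial, and a union bound over them controls the failure probability. The predictor is evaluated by replaying the updates.

*The final predictor.* At termination, all true correlations on a heavy set $A$ have magnitude at most $3\gamma$. By Lemma B.2, every $P\in\mathcal P_R$ satisfies
$$\big|\mathbb E_{\mu_A}[\rho(F_i-h_i)P]\big|\le3\gamma\cdot\frac{32D^2}{\kappa}\,\mathbb E_{\mu_A}[\rho|P|]=\tau\,\mathbb E_{\mu_A}[\rho|P|].$$
Let $\nu_A=\rho\mu_A/\mathbb E_{\mu_A}\rho$. Then $\nu_A\ge\mu_A$ on $\{\rho=1\}$, so $\mathrm{TV}(\nu_A,\mu_A)\le\kappa$. Every $P$ is integrable under $\nu_A$ because $\rho P$ is bounded. ∎

## C Learning Under a Bounded Crossing Number

### C.1 Proof of Lemma 2.2

Split $\{z\in I:u(z)\ne\theta\}$ into maximal consecutive blocks on which $u-\theta$ has constant sign. There are at most $r+1$ blocks, and their signs alternate. Let $t_i$ be the supremum of the $i$-th block, for every block except the last. The $i$-th block lies weakly between $t_{i-1}$ and $t_i$. So one choice of the overall sign gives $(u-\theta)p_\theta\ge0$.

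If $u$ is continuous and $u(t_i)\ne\theta$, then a neighborhood of $t_i$ in $I$ belongs to the $i$-th block. This is impossible, since $t_i$ is the supremum of that block and another block follows it. ∎

### C.2 Two moments

Call a function $g$ *$(m,R)$-sliceable* if some subspace $\mathcal L\subseteq\mathcal P_R$ of dimension at most $m$ has the following property. For every distribution $\nu\ll\mu$ and all $\alpha<\beta$, there is $P\in\mathcal L$, not $\nu$-almost surely zero, such that
$$P\cdot(g-\alpha)(g-\beta)\ge0\qquad\nu\text{-almost surely}.$$

**Lemma C.1** (Two moments control the variance). *Let $|f|\le1$, and suppose that $|f-g|\le\eta$ almost surely for an $(m,R)$-sliceable $g$. Let $\nu\ll\mu$ satisfy*
$$\max\{|\operatorname{Cov}_\nu(f,P)|,\ |\operatorname{Cov}_\nu(f^2,P)|\}\le\tau'\,\mathbb E_\nu|P|<\infty\qquad\text{for all }P\in\mathcal P_R.$$
*Then $\operatorname{Var}_\nu(f)\le\max\{160m\tau',(96m\eta)^2\}$.*

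*Proof.* All expectations are under $\nu$. Let $\theta=\mathbb Ef$ and $v^2=\operatorname{Var}(f)\le1$. We may assume that $v>96m\eta$. For $j=0,\dots,m$, define
$$s_j=v\Big(1+\frac jm\Big),\qquad\alpha_j=\theta-\frac{v^2}{s_j},\qquad\beta_j=\theta+s_j,\qquad G_j=(f-\alpha_j)(f-\beta_j).$$
Then $\mathbb EG_j=0$, $2v\le\beta_j-\alpha_j\le5v/2$, and $|\alpha_j+\beta_j|\le4$.

*Disjoint bands.* Let $K_j$ be the set on which $f$ is at distance less than $v/(8m)$ from $\{\alpha_j,\beta_j\}$. Any two of the $2m+2$ levels are at least $v/(4m)$ apart, so the $K_j$ are disjoint. One of the two factors of $G_j$ always has magnitude at least $v$. Hence $|G_j|\ge v^2/(8m)$ outside $K_j$.

*One polynomial escapes its band.* Let $P_j\in\mathcal L$ be the polynomial for $(\alpha_j,\beta_j)$, scaled so that $\mathbb E|P_j|=1$. We claim that $\mathbb E[|P_j|\mathbf 1_{K_j^c}]\ge1/2$ for some $j$.

Since $\dim\mathcal L\le m$, there is a nontrivial relation $\sum_jc_jP_j=0$. On $K_j$, we bound $|\sum_ic_iP_i|$ below by $|c_jP_j|-\sum_{i\ne j}|c_iP_i|$. Summing over the disjoint sets $K_j$ gives
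$$0\ge\sum_j|c_j|\Big(\mathbb E[|P_j|\mathbf 1_{K_j}]-\mathbb E[|P_j|\mathbf 1_{K_j^c}]\Big).$$
If the claim failed, the right-hand side would be positive. Fix an index $j$ for which it holds.

*The correlation.* Wherever $f$ is more than $\eta$ from both levels, $G_j$ has the same strict sign as $(g-\alpha_j)(g-\beta_j)$, so $G_jP_j\ge0$. This includes all of $K_j^c$. At the remaining points,
$$|G_j|\le\eta(\eta+5v/2)\le3\eta v\le\frac{v^2}{32m}.$$
Therefore
$$\mathbb E[G_jP_j]\ge\frac12\cdot\frac{v^2}{8m}-\frac{v^2}{32m}=\frac{v^2}{32m}.$$
On the other hand, since $G_j$ has mean zero,
$$\mathbb E[G_jP_j]=\operatorname{Cov}(f^2,P_j)-(\alpha_j+\beta_j)\operatorname{Cov}(f,P_j)\le5\tau'.$$
Thus $v^2\le160m\tau'$. ∎

**Proof of Theorems 3.2 and 4.1.** Suppose that $f$ is within $\sqrt\varepsilon/(150m)$ of an $(m,R)$-sliceable function. Run Algorithm 1 with $\kappa=\varepsilon/100$ and $\tau=\varepsilon/(640m)$. Since $F_2-f^2$ is constant, (1) gives the hypothesis of Lemma C.1 with $\tau'=2\tau$. Every good level set then has $\operatorname{Var}_{\nu_A}(f)\le\varepsilon/2$, and (2) bounds the error by $\varepsilon$. It remains to check sliceability.

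For Theorem 3.2, take $g=f$. Let $\mathcal L$ consist of the polynomials of degree at most $2r$ in the index, so that $m=2r+1$ and $R=2r$. By Lemma 2.2, the product $p_\alpha p_\beta$ has the required sign. If it vanishes $\nu$-almost surely, then the index is supported on at most $2r$ points. In that case, use instead a polynomial that interpolates suitable values $\pm1$ at those points.

For Theorem 4.1, take $g=p/q$ and $\mathcal L=\operatorname{span}\{p^2,pq,q^2\}\subseteq\mathcal P_{2R}$, so that $m=3$. The polynomial $(p-\alpha q)(p-\beta q)=q^2(g-\alpha)(g-\beta)$ has the required sign. If it vanishes $\nu$-almost surely, use $q^2$ instead. ∎

### C.3 One moment

**Lemma C.2** (Finite width gives a correlation). *In the setting of Theorem 3.3, let $\alpha=\varepsilon/16$. Suppose that $\nu\ll\mu$ integrates every polynomial in $\mathcal P_r$, and that $\operatorname{Var}_\nu(f)>\varepsilon/2$. Then some $P\in\mathcal P_r$ satisfies*
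$$\operatorname{Cov}_\nu(f,P)\ge\frac{\alpha^2}{2}\Big(\frac\alpha W\Big)^r\,\mathbb E_\nu|P|>0.$$

*Proof.* Let $\theta=\mathbb E_\nu f$. Since $|f-\theta|\le2$, we have $\mathbb E_\nu|f-\theta|\ge4\alpha$. The positive and negative parts of $f-\theta$ have equal means, so $\inf u+2\alpha\le\theta\le\sup u-2\alpha$.

Let $K=\{|f-\theta|<\alpha\}$. From $4\alpha\le\alpha+2\nu(K^c)$, we get $\nu(K^c)\ge\alpha$.

Let $P$ be the polynomial $p_\theta$ of Lemma 2.2, evaluated at the index, and let $j\le r$ be its degree. Each root satisfies $u(t_i)=\theta$. On $K$, the index is therefore within $W$ of every root, so $|P|\le W^j$. Outside $K$, the Lipschitz condition keeps the index at least $\alpha$ from every root, so $|P|\ge\alpha^j$. It follows that $\mathbb E_\nu[|P|\mathbf 1_{K^c}]\ge\alpha^{j+1}$ and
$$\mathbb E_\nu|P|\le\frac2\alpha\Big(\frac W\alpha\Big)^r\,\mathbb E_\nu[|P|\mathbf 1_{K^c}].$$
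Finally, $(f-\theta)P\ge0$ gives $\operatorname{Cov}_\nu(f,P)\ge\alpha\,\mathbb E_\nu[|P|\mathbf 1_{K^c}]$. ∎

**Proof of Theorem 3.3.** Run Algorithm 1 with $R=r$, $\kappa=\varepsilon/100$, and $\tau=\frac{\alpha^2}{5}(\alpha/W)^r$. By (1) and Lemma C.2, every good level set has $\operatorname{Var}_{\nu_A}(f)\le\varepsilon/2$. Apply (2). ∎

## D Hardness of Flat Tails

We prove Theorem 3.5. All implicit constants may depend on $u$. After reflecting $u$ if necessary, the limit $\theta=u(-\infty)$ satisfies $\inf u<\theta<\sup u$.

### D.1 The reduction

We first find an interval on which $u$ is nonconstant and has average $\theta$. Pick $z_-$ and $z_+$ with $u(z_-)<\theta<u(z_+)$. Grow an interval from $z_-$ until it reaches $z_+$, and then shrink it toward $z_+$. The average moves continuously from below $\theta$ to above it, and $u\ne\theta$ at one endpoint throughout. So some interval $[z_0,z_0+\ell]$ in this family works. Let $V_u>0$ be the variance of $u$ on it.

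Let $\eta=n^{-C}$, where $C\ge5$ is fixed below. Use Assumption 3.4 with $(|e|+n)/q\le\eta^2$. Write $s=(1,s')$ and $\mathcal Q=[-\frac12,\frac12)^n$, and index the coordinates of $a$ by $2,\dots,n$. We may assume that $s'\ne0$. Given a sample $(a,b)$, proceed as follows.

1. Draw $\omega$ uniformly from $[0,\eta]$. Draw $Y\in\{\pm1\}$ with mean $\bar u(\omega)=u(z_0+\ell\omega/\eta)$. Overall, $\mathbb EY=\theta$.
2. Draw $U$ uniformly from $[0,1)^n$. Define $x\in\mathcal Q$ by $x_1\equiv(b+U_1)/q+\omega$ and $x_i\equiv(a_i+U_i)/q$ for $i\ge2$, modulo $1$.
3. Draw $\lambda$ uniformly from $[1-\sqrt\eta,1]$. Let $\hat x$ be $\lambda x$ rounded to multiples of $\eta^2/n$.
4. Output $X=(\hat x,\hat x\otimes\hat x)/n$ with label $Y$.

The dimension is $d=n+n^2$, and $\|X\|_2\le1$. Define $f(X)=u(z)$, where
$$z=z_0+\frac{\ell\langle\hat x,s\rangle}{\eta}-\frac{\langle\hat x,s\rangle^2}{\eta^{3/2}}.$$
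This index is affine in $X$, with $\|w\|_2+|t|=O(n^2\eta^{-3/2})$. For large $n$, we may take $B=\eta^{-2}$.

**Lemma D.1** (Correctness of the reduction). *On uniform samples, $X$ and $Y$ are independent. On LWE samples, $(X,Y)$ is within total variation $O(\eta^{c_1})$ of a mean model with regression function $f$, where $c_1=\min\{c_u,1/2\}$. For large $n$, that model has $\mathbb E(f-\theta)^2\ge V_u/(4n)$.*

*Proof.* On uniform samples, $x$ is uniform on $\mathcal Q$ for every value of $(\omega,Y)$. This proves the first claim.

*Removing the LWE error.* On LWE samples, $\langle x,s\rangle\equiv\omega+e'\pmod1$, where $e'=(e+\langle U,s\rangle)/q$ and $|e'|\le\eta^2$. The tuple $(x_2,\dots,x_n,e')$ is independent of $(\omega,Y)$. For fixed $e'$, the laws of $(\omega+e',Y)$ and $(\omega,Y)$ are within $O(\eta)$, because $u$ is Lipschitz. Since $x$ is determined by $x_2,\dots,x_n$ and $\omega+e'$, we may set $e'=0$ at a cost of $O(\eta)$.

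Now $x_2,\dots,x_n$ are uniform, and $\langle x,s\rangle=J+\omega$ for an integer $J$. We compare with the model that has the same law of $X$ as this process, and labels $\pm1$ with mean $f(X)$.

Let $\pi$ be the density of $\langle x,s\rangle$ when $x$ is uniform on $\mathcal Q$. It is a convolution of at least two uniform densities. Hence it is $1$-Lipschitz, bounded by $1$, and maximal at $0$, with $\pi(0)\ge1/n$. Given $\omega$, the event $J=j$ has probability $\pi(j+\omega)$.

*The central hyperplane.* If $J=0$, then $\langle\hat x,s\rangle=\omega+O(\eta^{3/2})$. Thus $z=z_0+\ell\omega/\eta+O(\sqrt\eta)$, and $f(X)=\bar u(\omega)+O(\sqrt\eta)$. On this event, the labels follow the model up to $O(\sqrt\eta)$. Moreover, $\pi\ge1/(2n)$ on $[0,\eta]$, so
$$\mathbb E(f-\theta)^2\ge\frac{V_u}{2n}-O(\sqrt\eta)\ge\frac{V_u}{4n}.$$

*The other hyperplanes.* If $J\ne0$, then $|\langle\hat x,s\rangle|\ge1/2$. For large $n$, this gives $z\le-1/\eta$, and hence $f(X)=\theta+O(\eta^{c_u})$. It remains to show that $Y$ is nearly independent of $\lambda x$ on this event.

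Let $M_\omega$ be the law of $\lambda x$ given $\omega$, restricted to $\{J\ne0\}$ and not renormalized. Given $\omega$, the label is independent of $(x,\lambda)$. So it suffices to show that
$$\|M_\omega-M_0\|_1=O(\sqrt\eta)\qquad\text{for all }\omega\in[0,\eta].\tag{3}$$
Indeed, the restricted law of $(\lambda x,Y)$ is then $O(\sqrt\eta)$-close to the product of $M_0$ with a label of mean $\theta$.

Fix $j\ne0$ and put $y=j+\omega$. On $\{J=j\}$, write $\lambda x=(\lambda y)\,v$, where $v=x/y$ lies on the hyperplane $\langle v,s\rangle=1$. The two factors are independent. In the coordinates $v_2,\dots,v_n$, the restricted law $N_y$ of $v$ has density
$$|y|^{n-1}\mathbf 1\{yv\in\mathcal Q\}$$
and total mass $\pi(y)$.

Name the values $j$ and $j+\omega$ as $y_1,y_2$, with $|y_1|\le|y_2|$. They have the same sign and magnitude at least $1/2$. The cube is convex and contains the origin, so $y_2v\in\mathcal Q$ implies $y_1v\in\mathcal Q$. Hence
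$$N_{y_1}\ge(y_1/y_2)^{n-1}N_{y_2}\ge(1-2n\eta)N_{y_2}.$$
It follows that
$$\|N_{y_1}-N_{y_2}\|_1\le4n\eta\,\pi(y_2)+|\pi(y_1)-\pi(y_2)|=O(n\eta).$$

The variables $\lambda y_1$ and $\lambda y_2$ are uniform on intervals of length at least $\sqrt\eta/2$, whose endpoints differ by at most $\eta$. Their laws are therefore within $O(\sqrt\eta)$. There are $O(n)$ possible values of $j$, and their masses sum to at most $1$. Summing over them gives
$$\|M_\omega-M_0\|_1=O(n^2\eta+\sqrt\eta)=O(\sqrt\eta),$$
which is (3). ∎

### D.2 Proof of Theorem 3.5

Set $c=c_1/4$. Suppose that a polynomial-time learner uses at most $(d/\varepsilon)^AB^c$ examples, for a constant $A$. Run it on the output of the reduction with $\varepsilon=V_u/(8n)$, stopping it at its time bound. Clip its hypothesis $h$ to $[-1,1]$. Using $O(n^2)$ fresh examples, estimate
$$\Gamma=\mathbb E\big[(Y-\theta)^2-(Y-h(X))^2\big]$$
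to within $\varepsilon/3$, with probability $0.99$. Accept if the estimate is at least $\varepsilon/2$.

On uniform samples, $\Gamma=-\mathbb E(h-\theta)^2\le0$, so we accept with probability at most $0.01$. Under the model of Lemma D.1, a successful learner gives
$$\Gamma=\mathbb E(f-\theta)^2-\mathbb E(f-h)^2\ge\varepsilon,$$
so we accept with probability at least $0.65$.

The total number of examples is $n^{O(A+1)}\eta^{-c_1/2}$. By Lemma D.1, replacing model examples with transformed LWE samples changes the acceptance probability by at most $n^{O(A+1)}\eta^{c_1/2}$. This is $o(1)$ once the constant $C$ is large enough.

Only $\hat x$ and $Y$ are used, and each coordinate of $\lambda x$ has polynomially bounded density. The reduction can therefore be run with $O(\log n)$-bit arithmetic and a hard-wired table of $u$, at an additional cost of $\eta$ in total variation per example. Since $d$, $B$, and $1/\varepsilon$ are polynomial in $n$, we obtain a polynomial-size distinguisher. This contradicts Assumption 3.4. ∎
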